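# DCOPs and Bandits with Cycles: Near-Optimal Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coordinating agents must often learn their utilities while they act. The MAB–DCOP of Stranders et al. models this problem, and their algorithm HEIST comes with a logarithmic regret bound for acyclic factor graphs. On graphs with cycles, however, HEIST and its successors rely on NP-hard optimisation steps. We propose RING, a polynomial-time algorithm which asks only that the utilities lying on a cycle be supermodular in expectation. The other utilities are arbitrary, so every acyclic problem is covered. For $m$ local utilities of bounded size and smallest gap $\Delta$, its regret after $T$ steps is both $O(m^2\Delta^{-1}\ln^4(2m/\Delta)\ln T)$ and $O(m\sqrt T\ln^2T)$, whatever the treewidth. We prove lower bounds of order $m^2\Delta^{-1}\ln T$ and $m\sqrt T$ on every connected factor graph. We also show that, when unary utilities are unrestricted, no class of tables other than supermodular ones can be learnt efficiently on all graphs, unless NP = RP.

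**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** Coordination, Regret, Supermodularity

## 1. INTRODUCTION

Sensors that track a common target, and robots that share a load, gain from acting together by amounts that are noisy and unknown before deployment. Such agents typically interact with all their physical neighbours, so their interaction graphs contain many cycles.

Stranders et al. [17] formalised this kind of learning as the MAB–DCOP, a distributed constraint optimisation problem (DCOP) whose local utilities are multi-armed bandits (MABs). Their algorithm HEIST repeatedly finds the joint action with the largest upper confidence bound by message passing. For an acyclic factor graph and utilities in $[0,1]$, their main theorem states the regret bound

$$\sum_{X\ne X^*}\frac{8\ln T}{d(X)}+\Big(1+\frac{\pi^2}{3}\Big)\sum_{X\ne X^*}d(X),\tag{1}$$

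where $d(X)$ is the gap between joint action $X$ and the optimum $X^*$. This result has two limitations. First, the sums have exponentially many terms. Second, cycles must be removed by building a junction tree, at a cost exponential in the treewidth.

The first limitation has since been overcome. Bounds in terms of local actions are known for multi-agent bandits [3, 11] and for combinatorial semi-bandits. With $m$ bounded-size tables and smallest gap $\Delta$, they are of order $m^2\Delta^{-1}\ln T$ [14, 20]. A factor of up to $m$ can be saved in the leading term when the utilities are independent [5, 6, 18, 19]. The second limitation remains. These methods all need to optimise over joint actions with arbitrary tables, which is NP-hard. It does not help if the true DCOP is easy, because noise and exploration bonuses destroy the structure that makes it so.

In contrast, work on bandit submodular minimisation does exploit such structure, but it observes only the global utility and requires that utility to be supermodular. Hazan and Kale [9] obtained regret of order $T^{2/3}$, and Ito [10] added a logarithmic gap-dependent bound. Convex bandit methods achieve $\sqrt T$ regret [7, 2]. For $n$ binary variables they give $\tilde O(mn^{3/2}\sqrt T)$, a factor $n^{3/2}$ above what is possible with unlimited computation.

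We close this gap, up to logarithms, with an algorithm called RING.¹ Our contributions are these:

- We prove a logarithmic regret bound in polynomial time for every MAB–DCOP whose tables on cycles are supermodular. To our knowledge, this is the first polynomial-time algorithm with near-optimal regret for supermodular MAB–DCOPs of unbounded treewidth.
- We show that, for tables of bounded size, the bound is optimal on every connected factor graph up to a factor $\ln^4(2m/\Delta)$. This factor can be moved into a term that does not grow with $T$.
- We deduce a dichotomy. A finite class of tables that allows arbitrary unary preferences is either learnt by RING on all factor graphs, or is NP-hard to learn.

Section 2 gives background and Section 3 defines the problem. Section 4 presents RING and the main results, Section 5 compares them with earlier bounds, and Section 6 concludes. The proofs are in the Appendix.

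¹ A ring is both a gang of bandits and a cycle.

## 2. PRELIMINARIES

We draw on two bodies of work: tractable DCOPs and regularised bandit algorithms.

### 2.1 DCOPs

A DCOP has variables $x_1,\dots,x_n$ with domains $D_i=\{0,\dots,|D_i|-1\}$, and $m$ local utility functions, or *tables*. Table $j$ depends on the variables $\mathbf x_j=(x_i)_{i\in\mathcal N(j)}$, which have $K_j$ joint values. We assume that $|D_i|\ge2$, that scopes are non-empty, and that every variable is in some scope. The aim is to maximise the sum of the tables. The *factor graph* joins each table to its variables.

**DEFINITION 1.** *A table $\mu$ is supermodular if $\mu(a\vee a')+\mu(a\wedge a')\ge\mu(a)+\mu(a')$ for all $a,a'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

Supermodularity says that the agents' efforts are complementary. Every unary table is supermodular. Sums of supermodular tables can be maximised in polynomial time through the Lovász extension [16, 1], and the following converse is known.

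**THEOREM 1** ([13, Corollary 13] and [12, Appendix A]). *Let $\Gamma$ be a finite set of rational $[0,1]$-valued tables on a common domain, containing all $\{0,1\}$-valued unary tables. If no total order of the domain makes every member of $\Gamma$ supermodular, then maximising a sum of members of $\Gamma$ is NP-hard.*

Here each member of $\Gamma$ may be applied to any tuple of variables, with repetitions allowed.

### 2.2 Multi-Armed Bandits

An alternative to confidence bounds is *follow the regularised leader*. This method samples from the distribution that minimises the estimated past loss minus a concave regulariser. With the Tsallis regulariser $\sum_a\sqrt{w(a)}$, its regret is bounded in terms of the probabilities of suboptimal arms. These probabilities are in turn bounded by the regret, which gives logarithmic regret for MABs [21] and semi-bandits [20].

We take this *self-bounding* argument from [20, 21]. From [9] we take the idea of estimating a subgradient of the Lovász extension from a single sample.

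## 3. MAB–DCOPS WITH CYCLES

At step $t$ the agents choose a joint action $X(t)$ and observe a utility $U_j\in[0,1]$ from each table. Given the past and all the agents' random choices so far, $U_j$ has unknown mean $\mu_j(\mathbf x_j(t))$. Utilities received in the same step may be dependent. The regret is

$$R(T)=\max_X\ \mathbb E\sum_{t=1}^T\sum_{j=1}^m\big[\mu_j(\mathbf x_j)-\mu_j(\mathbf x_j(t))\big].$$

**DEFINITION 2.** *A MAB–DCOP is admissible if the agents know a set $S$ of tables that contains every table on a cycle of the factor graph, and $\mu_j$ is supermodular for all $j\in S$.*

The other tables form the set $F$ of *free* tables. Let $V$ be the set of variables that occur in tables of $S$, and let $J\supseteq S$ be the set of tables with a variable in $V$. Put

$$L=1+\max_j\sum_{i\in\mathcal N(j)\cap V}(|D_i|-1).$$

Every acyclic problem is admissible with $S=J=\emptyset$. For binary variables and pairwise tables, $L\le3$ on any graph.

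**EXAMPLE 1.** *Place a constant table on each edge of a graph with binary variables. This problem is admissible. Suppose all sample means are equal, agreeing assignments have been sampled twice, and disagreeing ones once. The exploration bonus of HEIST is then $\sqrt{(m+\mathrm{cut}(X))\ln t}$, so choosing the next action is MAX-CUT.*

Our gap-dependent bound shares the gap of each joint action among the tables.

**DEFINITION 3.** *Suppose the optimum $X^*$ is unique, and let $d(X)=\sum_j[\mu_j(\mathbf x_j^*)-\mu_j(\mathbf x_j)]$. Numbers $g_j(a)\in(0,1]$, for $a\ne\mathbf x_j^*$, are margins if*

$$\sum_{j:\,\mathbf x_j\ne\mathbf x_j^*}g_j(\mathbf x_j)\le d(X)\quad\text{for all }X.$$

*We write $\bar g_j=\min_a g_j(a)$.*

One choice is $g_j(a)=\min\{d(X):\mathbf x_j=a\}/m$. A cruder one is $g_j(a)=\Delta/m$, where $\Delta=\min_{X\neq X^*}d(X)$. The algorithm knows neither the margins nor $T$.

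## 4. THE RING ALGORITHM

RING maintains a point $w$ of a polytope $P$. Such a point consists of a distribution $w_i$ for each variable, and a distribution $w_j$ for each free table whose marginals are the corresponding $w_i$. A *cut point* is a pair $b=(i,v)$ with $0\le v\le|D_i|-2$, and its *position* is $y_b(w)=\sum_{v'\le v}w_i(v')$. We add two cut points $\bot$ and $\top$ with fixed positions $0$ and $1$. Let $B_j$ be the set of cut points of the variables in $\mathcal N(j)\cap V$, so that $|B_j|\le L-1$.

**Drawing an action.** Delete the free tables from the factor graph, and call the remaining components *clusters*. No free table lies on a cycle, so the clusters and free tables form a forest. Root each tree at a cluster. Given $p\in P$, each cluster receives a threshold $\tau\in[0,1)$, and its variables take the values

$$x_i^\circ=\#\{v:y_{(i,v)}(p)\le\tau\}.$$

A root draws $\tau$ uniformly. A free table draws an assignment from $p_j$, conditioned on the variable it shares with its parent. Each child cluster then draws $\tau$ uniformly from the interval that gives its shared variable the value just drawn. By induction, every $\tau$ is uniform, $x_i^\circ\sim p_i$, and $\mathbf x_j^\circ\sim p_j$ for $j\in F$.

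**EXAMPLE 2.** *Two binary variables in a cluster, with positions $y_1\le y_2$, take the values $(0,0)$, $(1,0)$ and $(1,1)$ with probabilities $y_1$, $y_2-y_1$ and $1-y_2$. An importance-weighted estimate for $(1,0)$ therefore has second moment of order $1/(y_2-y_1)$, which is unbounded.*

RING meets this difficulty with two devices, a regulariser on pairs of cut points and a small random displacement of their positions.

**The regulariser.** For $|\xi|\le1$ and $y,y'\ge0$, let

$$\psi(\xi)=\frac{|\xi|}{2-\ln|\xi|},\qquad G(y,y')=\sqrt{(y+y')\Big(1-\psi\Big(\frac{y-y'}{y+y'}\Big)\Big)},$$

with $\psi(0)=G(0,0)=0$. Define

$$\Phi(w)=\sum_{j\in F}\sum_a\sqrt{w_j(a)}+\sum_{j\in S}\ \sum_{\{b,b'\}\subseteq B_j\cup\{\bot,\top\}}\big[G(y_b,y_{b'})+G(1-y_b,1-y_{b'})\big],$$

where the last sum is over pairs of distinct cut points. The curvature of $\psi$ is nearly $1/|\xi|$, as for the hyperbolic entropy of [8], and this offsets the variance in Example 2. The square root makes self-bounding possible. Only cut points that share a table are paired, which is why the number of agents does not enter our regret bounds.

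**Jitter.** At step $t$, let $\beta=\min\{1,L^2/t\}$ and

$$\sigma(y)=\beta+\min\{y,1-y\},\qquad\gamma(\sigma)=\sqrt{\beta\sigma}\,\big(2+\ln(\sigma/\beta)\big)^2\quad(\sigma\ge\beta).$$

Starting from $[0,1]$, repeatedly bisect any interval $I$ with $|I|>\gamma(\min_{y\in I}\sigma(y))/100$. The final intervals are *cells*, and a shared endpoint is assigned to the cell on its right.

Each variable $i\in V$ replaces each position $y_{(i,v)}(p)$ by an independent uniform point of the same cell. It sorts these points into $\tilde y_{(i,0)}\le\tilde y_{(i,1)}\le\cdots$, which leaves each cut point in its original cell. Using the same thresholds as before, it sets $\tilde x_i=\#\{v:\tilde y_{(i,v)}\le\tau\}$. For $i\notin V$ we put $\tilde x_i=x_i^\circ$.

For $j\in S$, list $B_j$ in increasing order of $\tilde y$ as $b_1,\dots,b_H$. Put $b_0=\bot$ and $b_{H+1}=\top$, with $\tilde y_\bot=0$ and $\tilde y_\top=1$. For $0\le l\le H$ let

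$$q_l=\mathbb E\big[\tilde y_{b_{l+1}}-\tilde y_{b_l}\mid p\big].$$

These numbers are explicit, since the expected sorted positions within a cell divide it into equal parts.

**Algorithm 1** RING at step $t$, with $\eta_t=10^{-5}/\sqrt t$ and $\varepsilon=1/(100t)$.

1. Let $w^t$ minimise $\sum_{t'<t}\sum_jz_j^{t'}(w)-\Phi(w)/\eta_t$ over $P$.
2. Compute $p\in P$ such that $p\ge w^t/2$, and each of its distributions is within $\ell_1$ distance $\varepsilon$ of its counterpart in $w^t$.
3. Draw $X^\circ$ and $\tilde X$ from $p$, and toss an independent fair coin.
4. On heads, play $X^\circ$. Set $z_j^t=0$ for $j\in S$, and for $j\in F$ set
$$z_j^t(w)=2(1-U_j)\,w_j(\mathbf x_j^\circ)/p_j(\mathbf x_j^\circ).$$
5. On tails, play $\tilde X$. Set $z_j^t=0$ for $j\in F$. For $j\in S$, let $l=\#\{b\in B_j:\tilde y_b\le\tau\}$ and set
$$z_j^t(w)=2(1-U_j)\,\big(y_{b_{l+1}}(w)-y_{b_l}(w)\big)/q_l.$$

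We count arithmetic operations, square roots, logarithms and uniform draws at unit cost. Throughout, $C$ denotes an absolute constant that may change from line to line.

**THEOREM 2 (MAIN RESULT 1).** *Step $t$ of RING takes time polynomial in $\sum_jK_j$ and $\ln t$. On a connected factor graph, agents with shared randomness can execute it without a central controller, using a number of message passing iterations equal to the diameter.*

The next theorem replaces Equation 1.

**THEOREM 3 (MAIN RESULT 2).** *Consider any admissible MAB–DCOP and any $T\ge1$.*

*(a) If the optimum is unique, then for every choice of margins the regret of RING satisfies*

$$R(T)\le C\ln(2T)\left[\sum_{j\in F}\sum_{a\ne\mathbf x_j^*}\frac1{g_j(a)}+\sum_{j\in J}\frac{L^4\ln^4(2L/\bar g_j)}{\bar g_j}\right].$$

*(b) With no assumption on the gaps,*

$$R(T)\le C\sqrt T\Big[\sum_{j\in F}\sqrt{K_j}+|J|\,L^2\ln^2(2T)\Big].$$

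*Part (b) also holds if the means follow any sequence fixed in advance, provided that the tables in $S$ remain supermodular.*

The factor $\ln^4$ can be removed from the leading term by switching to enumeration once that has become affordable.

**COROLLARY 1.** *Let $M=\prod_i|D_i|$. In the setting of Theorem 3(a), an algorithm whose step $t$ takes time polynomial in $\sum_jK_j$ and $t$ achieves*

$$R(T)\le C\ln(2T)\sum_{j=1}^m\sum_{a\ne\mathbf x_j^*}\frac1{g_j(a)}+C\ln(2M)\sum_{j\in J}\frac{L^4\ln^4(2L/\bar g_j)}{\bar g_j}.$$

Finally, neither the rates nor the class of tables can be much improved.

**THEOREM 4 (MAIN RESULT 3).** *(a) On every connected factor graph, and for every $0<\Delta\le1/4$, there are two MAB–DCOPs with supermodular tables and smallest gap $\Delta$ that have the following properties. If an algorithm has regret $o(T^\alpha)$ on both, for all $\alpha>0$, then on the first*

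$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{m^2}{22\Delta}.$$

*If $T\ge m^2$ and $\Delta=m/(4\sqrt T)$, every algorithm has $R(T)\ge m\sqrt T/130$ on one of them.*

*(b) Let $\Gamma$ be as in Theorem 1, and consider all MAB–DCOPs with mean tables from $\Gamma$. If some order of the domain makes all of $\Gamma$ supermodular, then RING, run with that order, has regret $O(m\sqrt T\ln^2(2T))$. Otherwise, unless NP = RP, no algorithm taking time $\mathrm{poly}(m,t)$ per step has regret $\mathrm{poly}(m)\,T^{1-\alpha}$, for any $\alpha>0$.*

Thus, for tables of bounded size, the leading term of Corollary 1 is within a constant factor of the best possible in terms of $m$ and $\Delta$.

Part (a) also shows that Equation 1 is missing a factor that grows with $m$. On a fixed tree, the coefficient of $\ln T$ that it gives for these instances is $8/\Delta+O(1)$ as $\Delta\to0$. With independent utilities, the proof of part (a) still gives the lower bound $m/(22\Delta)$.

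## 5. ANALYTICAL EVALUATION

We compare guarantees for binary variables and supermodular tables of bounded arity, on an arbitrary factor graph. The methods of [9] and [7] are applied to the global utility, whose range is $m$.

| Method | Gap-dependent regret | Worst-case regret | Computation |
|---|---|---|---|
| Semi-bandits [14, 20] | $O(m^2\Delta^{-1}\ln T)$ | $\tilde O(m\sqrt T)$ | NP-hard subproblem |
| Subgradient descent [9] | – | $O(mnT^{2/3})$ | polynomial |
| Convex bandits [7] | – | $\tilde O(mn^{3/2}\sqrt T)$ | polynomial |
| **RING** | $O(m^2\Delta^{-1}\ln^4(2m/\Delta)\ln T)$ | $O(m\sqrt T\ln^2T)$ | polynomial |
| Lower bound | $\Omega(m^2\Delta^{-1}\ln T)$ | $\Omega(m\sqrt T)$ | – |

RING improves on the best of the earlier polynomial-time bounds by a factor $n^{3/2}$, up to logarithms. Unlike those methods, it also allows arbitrary tables off the cycles.

On acyclic graphs, Theorem 3 recovers the known semi-bandit guarantees for dependent utilities [14, 20], and we claim nothing new there. For independent utilities, the methods of [5, 6, 18, 19] can have a smaller leading term whenever they can be run. We have not tuned the constants of RING or tested it empirically.

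## 6. CONCLUSIONS AND FUTURE WORK

We have shown that cycles do not prevent efficient, near-optimal learning in a MAB–DCOP, as long as the tables on them are supermodular. RING solves one convex programme per step, and its regret is a sum of local terms that does not depend on the treewidth.

Three questions remain. The first is whether the extra logarithms in Theorem 3 are needed. The second is whether the same rates hold when the orders on the domains are unknown, or for the tractable classes that restrict unary utilities [12]. The third is whether the convex programme, which every agent currently solves in full, can be replaced by a few local updates per step.

## Appendix – Proofs

For a convex or concave function $f$, we write

$$\mathcal D_f(x',x)=\big|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\big|$$

for its Bregman divergence. For $0<\xi\le1$, put $\Lambda(\xi)=2-\ln\xi$. Then

$$\psi'=\Lambda^{-1}+\Lambda^{-2},\qquad\psi''=\xi^{-1}(\Lambda^{-2}+2\Lambda^{-3}).$$

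Hence $\psi$ is convex and continuously differentiable on $[-1,1]$, with $0\le\psi\le1/2$ and $|\psi'|\le3/4$.

In the coordinates $u=y-y'$ and $s=y+y'$, we have $G=\sqrt\rho$ with $\rho=s-s\psi(u/s)\in[s/2,s]$. The perspective of a convex function is convex, so $\rho$, $G$ and $\Phi$ are concave. Moreover $|\partial_u\rho|\le3/4$ and $|\partial_s\rho|\le5/4$. Therefore

$$\text{changing each argument of }G\text{ by at most }\delta\text{ changes }G\text{ by at most }2\sqrt\delta.\tag{2}$$

Each term of $\Phi$ is the square root of a non-negative concave function that is positive at the uniform point $\bar w\in P$. If a term vanished at $w^t$, moving a small fraction $\alpha$ towards $\bar w$ would gain order $\sqrt\alpha$ in that term and lose $O(\alpha)$ elsewhere. So all terms are positive, and differentiable, at $w^t$.

**LEMMA 1.** *Let $s>0$, $|u|/s\le r\le1$ and $r>0$, and put $\Lambda=\Lambda(r)$. Suppose that $\lambda\ge0$ and $\lambda\sqrt s\,\Lambda^2\le1/12$. Then for all $|u'|\le s'$,*

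$$\lambda|u-u'|-\mathcal D_G\big((u',s'),(u,s)\big)\le75\,\lambda^2r\,s^{3/2}\Lambda^2.$$

PROOF. Let $\xi=u/s$ and $\xi'=u'/s'$, with $\xi'=0$ if $s'=0$. Let $\rho,\rho'$ be the values of $\rho$ at the two points. Put $h=|\sqrt{\rho'}-\sqrt\rho|$ and $\theta=2\lambda\sqrt\rho$, so that $\theta\le1/(6\Lambda^2)\le1/24$. Direct calculation gives

$$2\sqrt\rho\,\mathcal D_G=s'\mathcal D_\psi(\xi',\xi)+h^2.$$

From $\rho'-\rho=(s'-s)(1-\psi(\xi))-s'(\psi(\xi')-\psi(\xi))$ we get $|s'-s|\le2|\rho'-\rho|+\frac32s'|\xi'-\xi|$. Since $u-u'=\xi(s-s')+s'(\xi-\xi')$, it follows that

$$2\sqrt\rho\,\big(\lambda|u-u'|-\mathcal D_G\big)\le s'\big[3\theta|\xi-\xi'|-\mathcal D_\psi(\xi',\xi)\big]+2\theta r|\rho'-\rho|-h^2.\tag{3}$$

The function $x\Lambda(x)^2$ increases on $(0,1]$. So $\psi''\ge1/(2r\Lambda^2)$ at all non-zero points of $[-1,1]$ within distance $r$ of $\xi$. The bracket in Equation 3 is concave in $\xi'$ on each side of $\xi$. Because $3\theta\le1/(2\Lambda^2)$, it does not increase beyond distance $r$. It is therefore at most

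$$\max_x\Big[3\theta x-\frac{x^2}{4r\Lambda^2}\Big]=9\theta^2r\Lambda^2=:A.$$

Now use $s'\le2\rho'\le4\rho+4h^2$, $|\rho'-\rho|\le2\sqrt\rho\,h+h^2$ and $4A+2\theta r\le8\theta\le1/3$. The right side of Equation 3 is at most

$$4A\rho+4\theta r\sqrt\rho\,h-\tfrac23h^2\le36\theta^2r\Lambda^2\rho+6\theta^2r^2\rho\le150\lambda^2r\Lambda^2\rho^2.$$

Divide by $2\sqrt\rho$ and use $\rho\le s$. □

The function $\gamma$ is increasing, and

$$4\beta\le\gamma(\sigma)\le6\sigma,\qquad\gamma(\alpha\sigma)\le\alpha^{3/2}\gamma(\sigma)\quad(\alpha\ge1).\tag{4}$$

These follow from $(2+x)^2e^{-x/2}\le16/e$ for $x\ge0$, and from $\mathrm d\ln\gamma/\mathrm d\ln\sigma\le3/2$. Let $W_b$ be the width of the cell containing $y_b(p)$, including for $b=\bot,\top$.

**LEMMA 2.** *For every cut point $b$,*

$$\frac{\gamma(\sigma(y_b(p)))}{250}\le W_b\le\frac{\gamma(\sigma(y_b(p)))}{100},\qquad\varepsilon\le\frac\beta{100}\le W_b\le0.09.$$

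*For $j\in S$ and $(b,b')=(b_l,b_{l+1})$,*

$$\max\{W_b,W_{b'}\}\le Lq_l,\qquad|y_b(w^t)-y_{b'}(w^t)|\le q_l+W_b+W_{b'}+2\varepsilon.$$

PROOF. Let $y=y_b(p)$. The stopping rule gives the upper bound on $W_b$, so $W_b\le0.06\,\sigma(y)\le0.09$. The cell therefore has a parent interval, on which $\sigma\ge\sigma(y)-2W_b\ge0.88\,\sigma(y)$. The parent was bisected, so Equation 4 gives $2W_b>0.88^{3/2}\gamma(\sigma(y))/100$. This proves the lower bound. The rest of the first line follows from $\gamma\ge4\beta$ and $\beta\ge1/t$.

The expected sorted positions of $B_j$ divide each cell into at most $L$ equal parts. The $l$-th expected gap contains one such part from the cell of $b$, and one from the cell of $b'$. Its endpoints lie in these cells, and positions under $p$ and $w^t$ differ by at most $\varepsilon$. □

Write $c_j=1-\mu_j$ for the mean loss. Fix a joint action $X^*$, not necessarily optimal, and let $w^*\in P$ be its point mass. For $j\in S$, the order $\pi=(b_1,\dots,b_H)$ defines a chain of assignments $a^0=0,a^1,\dots,a^H$, in which step $b_l=(i,v)$ raises variable $i$ from $v$ to $v+1$. Define

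$$f_\pi=\sum_{l=0}^Hc_j(a^l)(y_{b_{l+1}}-y_{b_l})=c_j(a^0)+\sum_{l=1}^H\big(c_j(a^l)-c_j(a^{l-1})\big)(1-y_{b_l}).\tag{5}$$

The next lemma is the classical greedy inequality [16, 1].

**LEMMA 3.** *$f_\pi(w^*)\le c_j(\mathbf x_j^*)$.*

PROOF. Let $x=\mathbf x_j^*$ and $b_l=(i,v)$. If $x_i\le v$, then $1-y_{b_l}(w^*)=0$ and $x\wedge a^l=x\wedge a^{l-1}$. Otherwise $1-y_{b_l}(w^*)=1$, and supermodularity of $\mu_j$ at $x\wedge a^l$ and $a^{l-1}$ gives

$$c_j(a^l)-c_j(a^{l-1})\le c_j(x\wedge a^l)-c_j(x\wedge a^{l-1}).$$

Summing over $l$ proves the claim. □

**PROOF OF THEOREM 2.** Let $K=\max_jK_j$. Since $G(y,0)=\sqrt{y/2}$, the function $-\Phi$ is $\frac16$-strongly convex in the coordinates $w_j(a)$ for $j\in F$ and $y_b$ for $b\in B_j$, $j\in S$. These coordinates determine $w$ by sums and differences. So minimising to inverse-polynomial accuracy gives a point $\hat w\in P$ within $\varepsilon/(4K)$ of $w^t$ in every coordinate. Then

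$$p=(1-\varepsilon/4)\hat w+(\varepsilon/4)\bar w$$

meets the requirements of line 2.

This choice gives $p_j(a)\ge\varepsilon/(4K)$, and Lemma 2 gives $q_l\ge\varepsilon/L$. Hence the objective in line 1 is polynomially bounded in $t$ and $\sum_jK_j$. Within its affine hull, $P$ contains a ball of radius $1/K$ about $\bar w$. The ellipsoid method needs a number of iterations that is polynomial in the dimension and logarithmic in these bounds and in the inverse accuracy [4, Theorem 2.4]. Locating a cell takes $O(\ln 2t)$ bisections, and the remaining operations are elementary.

Each $z_j^t$ is described by one coefficient and a few indices. The agents flood these through the factor graph in a number of iterations equal to its diameter. Each agent then carries out lines 1–3 with the shared randomness, and all obtain the same joint action. □

**PROOF OF THEOREM 3.** Let $\mathbb E_t$ denote expectation given the history before step $t$. For $j\in J$, put

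$$\delta_j=\max_{i\in\mathcal N(j)}\big(1-w_i^t(x_i^*)\big),\qquad\gamma_j=\gamma(\beta+\delta_j),$$

where the dependence on $t$ is suppressed. For $b\in B_j$ we have $|y_b(w^t)-y_b(w^*)|\le\delta_j$ and $y_b(w^*)\in\{0,1\}$. With Lemma 2 and Equation 4, this gives

$$\min\{y_b(w^t),1-y_b(w^t)\}\le\delta_j,\qquad W_b\le\gamma_j.\tag{6}$$

Steps 1–5 concern the fixed $X^*$ and allow the means to depend on $t$.

*Step 1: bias.* We claim that

$$\mathbb E_t\,c_j(\mathbf x_j(t))-c_j(\mathbf x_j^*)\le\mathbb E_t\big[z_j^t(w^t)-z_j^t(w^*)\big]+\varepsilon\mathbf 1_{j\in F}+3L\gamma_j\mathbf 1_{j\in J}.\tag{7}$$

The thresholds are uniform and independent of the jitter. Hence $\tilde{\mathbf x}_j\ne\mathbf x_j^\circ$ with probability at most $\sum_{b\in B_j}W_b$. This is at most $L\gamma_j$ for $j\in J$, and zero otherwise.

For $j\in F$ we have $\mathbb E_tz_j^t(w)=\sum_ac_j(a)w_j(a)$. This equals $c_j(\mathbf x_j^*)$ at $w^*$, and is within $\varepsilon$ of $\mathbb E_tc_j(\mathbf x_j^\circ)$ at $w^t$. Equation 7 follows.

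For $j\in S$, the order $\pi$ depends only on the ranks of the uniform points within their cells. These ranks are independent of the sorted positions. So, given $\pi$, the index in line 5 equals $l$ with probability $q_l$, in which case $\tilde{\mathbf x}_j=a^l$. Hence $\mathbb E_t[z_j^t\mid\pi]=f_\pi$.

By the first form of Equation 5, $f_\pi$ evaluated at the positions $\tilde y$ equals $\mathbb E_t[c_j(\tilde{\mathbf x}_j)\mid\tilde y]$. By the second form, this differs from $f_\pi(w^t)$ by at most $\sum_{b\in B_j}(W_b+\varepsilon)\le2L\gamma_j$. Lemma 3 now gives Equation 7.

*Step 2: decomposition.* Let $z^t=\sum_jz_j^t$ and $1/\eta_0=0$. Let $\Phi_j$ be the part of $\Phi$ belonging to table $j$, and put

$$Z_j^t=\sup_{w\in P}\Big[z_j^t(w^t)-z_j^t(w)-\mathcal D_{\Phi_j}(w,w^t)/\eta_t\Big].$$

Define $Q_t=\min_{w\in P}\big[\sum_{t'\le t}z^{t'}(w)-(\Phi(w)-\Phi(w^*))/\eta_t\big]$, so that $Q_0=0$ and $Q_T\le\sum_tz^t(w^*)$. First-order optimality of $w^t$ gives

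$$Q_t\ge Q_{t-1}-(\eta_t^{-1}-\eta_{t-1}^{-1})\big(\Phi(w^t)-\Phi(w^*)\big)+z^t(w^t)-\sum_jZ_j^t.$$

Summing over $t$ yields the standard bound

$$\sum_t\big[z^t(w^t)-z^t(w^*)\big]\le\sum_t\Big[(\eta_t^{-1}-\eta_{t-1}^{-1})\big(\Phi(w^t)-\Phi(w^*)\big)+\sum_jZ_j^t\Big].\tag{8}$$

Here $0\le\eta_t^{-1}-\eta_{t-1}^{-1}\le C/\sqrt t$. By Equation 2,

$$\Phi(w^t)-\Phi(w^*)\le\sum_{j\in F}\sum_{a\ne\mathbf x_j^*}\sqrt{w_j^t(a)}+CL^2\sum_{j\in S}\sqrt{\delta_j}.\tag{9}$$

*Step 3: free tables.* Write $\eta=\eta_t$, $\omega_a=w_j^t(a)$ and $h_a=|\sqrt{w_j(a)}-\sqrt{\omega_a}|$. Then $\mathcal D_{\Phi_j}=\sum_ah_a^2/(2\sqrt{\omega_a})$. With probability $p_j(a)/2$, the estimate is $\kappa\,w_j(a)$ for some $0\le\kappa\le2/p_j(a)$.

Since $\omega_a-w_j(a)\le2\sqrt{\omega_a}\,h_a$, maximising over $h_a$ gives $Z_j^t\le2\eta\kappa^2\omega_a^{3/2}$. So arm $a$ contributes at most $8\eta\sqrt{\omega_a}$ to $\mathbb E_tZ_j^t$. If $a=\mathbf x_j^*$ and $\omega_a\le1/2$, this is at most $8\eta\sum_{a'\ne a}\sqrt{\omega_{a'}}$.

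If $a=\mathbf x_j^*$ and $\omega_a>1/2$, then $\kappa\le8\le1/(4\eta)$. We use instead

$$\omega_a-w_j(a)=\sum_{a'\ne a}\big(w_j(a')-\omega_{a'}\big)\le\sum_{a'\ne a}\big(2\sqrt{\omega_{a'}}\,h_{a'}+h_{a'}^2\big).$$

Half of the divergence absorbs the squared terms, and maximising the rest gives $Z_j^t\le256\eta\sum_{a'\ne a}\omega_{a'}^{3/2}$. In all cases,

$$\mathbb E_tZ_j^t\le C\sum_{a\ne\mathbf x_j^*}\sqrt{w_j^t(a)/t}\qquad(j\in F).\tag{10}$$

*Step 4: supermodular tables.* Suppose line 5 is executed with index $l$. Write $q=q_l$ and $(b,b')=(b_l,b_{l+1})$. Let $y,y'$ be the positions of $b,b'$ under $w^t$, and put $u=y-y'$. We show that $Z_j^t\le C\gamma_j/q$.

If $t<L^2$, then $\gamma_j\ge4$, and trivially $Z_j^t\le4/q$. So assume $t\ge L^2$, which gives $\eta=10^{-5}\sqrt\beta/L$. Every term of $\Phi_j$ has non-negative divergence, so we may keep only those we need.

*Case $|u|\le1/2$.* Of the two terms for the pair $\{b,b'\}$, keep the one whose arguments sum to $s=\min\{y+y',2-y-y'\}$. We have

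$$s\le2\big(\min\{y,1-y\}+\min\{y',1-y'\}\big).$$

Indeed, the bracket equals $s$ if $y$ and $y'$ lie on the same side of $1/2$, and otherwise it equals $1-|u|\ge1/2$. Thus $s\le4\delta_j$ and $\beta+s\le4\max\{\sigma(y),\sigma(y')\}$. Replacing $w^t$ by $p$ changes $\sigma$ by a factor of at most $1.01$. So Equation 4 and Lemma 2 give

$$\gamma(\beta+s)\le3000Lq,\qquad|u|+\beta\le105Lq.$$

Take $\lambda=2\eta/q$ and $r=(|u|+\beta)/(s+\beta)\in[|u|/s,1]$. As $r\ge\beta/(s+\beta)$, we have $\sqrt s\,\Lambda(r)^2\le\gamma(\beta+s)/\sqrt\beta$. Therefore

$$\lambda\sqrt s\,\Lambda(r)^2\le\frac{2\cdot10^{-5}\,\gamma(\beta+s)}{Lq}\le0.06<\frac1{12}.$$

Lemma 1 applies. Using $rs\le|u|+\beta$, it gives

$$Z_j^t\le75\cdot\frac\lambda\eta\cdot rs\cdot\lambda\sqrt s\,\Lambda(r)^2\le\frac{C\gamma(\beta+s)}q\le\frac{C\gamma_j}q.$$

*Case $|u|>1/2$.* Lemma 2 gives $q\ge1/4$. Hence

$$z_j^t(w^t)-z_j^t(w)\le8|y-y_b(w)|+8|y'-y_{b'}(w)|.$$

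A summand vanishes if its cut point is $\bot$ or $\top$. For any other $b$, keep the term $G(y_b,0)$ from the pair $\{b,\bot\}$ if $y\le1/2$, and the term $G(1-y_b,0)$ from the pair $\{b,\top\}$ otherwise. Do the same for $b'$. These terms are distinct, and by Equation 6 the arguments of each sum to at most $\delta_j$. Lemma 1 with $r=1$ and $\lambda=8\eta$ gives $Z_j^t\le C\eta\,\delta_j^{3/2}\le C\gamma_j/q$.

Line 5 is executed with index $l$ with probability $q_l/2$, and there are at most $L$ indices. Hence

$$\mathbb E_tZ_j^t\le CL\gamma_j\qquad(j\in S).\tag{11}$$

*Step 5: summation.* If $\delta_j\le\beta$, then $\gamma_j\le C\beta$. Otherwise $\beta=L^2/t$, and $\gamma_j\le CL\sqrt{\delta_j/t}\,\ln^2(2+t\delta_j)$. Combining Equations 7–11, the regret against $X^*$ is at most

$$C\sum_{t=1}^T\mathbb E\Bigg[\sum_{j\in F}\bigg(\frac1t+\sum_{a\ne\mathbf x_j^*}\sqrt{\frac{w_j^t(a)}t}\bigg)+\sum_{j\in J}\bigg(L\beta+L^2\sqrt{\frac{\delta_j}t}\,\ln^2(2+t\delta_j)\bigg)\Bigg].\tag{12}$$

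Part (b) follows from $\sum_a\sqrt{w_j^t(a)}\le\sqrt{K_j}$, $\delta_j\le1$ and $L\beta\le L^2/\sqrt t$.

*Step 6: self-bounding.* Let $X^*$ be the unique optimum. RING plays $X^\circ$ with probability $1/2$, and $p\ge w^t/2$. By Definition 3, $\mathbb E_td(X(t))$ is therefore at least $\frac14\sum_{j\in F}\sum_{a\neq\mathbf x_j^*}g_j(a)w_j^t(a)$, and also at least $\frac14\sum_{j\in J}\bar g_j\delta_j$. Averaging the two,

$$R(T)\ge\frac18\sum_{t=1}^T\mathbb E\Big[\sum_{j\in F}\sum_{a\ne\mathbf x_j^*}g_j(a)w_j^t(a)+\sum_{j\in J}\bar g_j\delta_j\Big].\tag{13}$$

Write $R(T)=2R(T)-R(T)$, bounding the first term by Equation 12 and the second by Equation 13. A free arm with margin $g$ and weight $\omega$ contributes at most $C\sqrt{\omega/t}-g\omega/8\le C/(gt)$ at step $t$. With $N=t\delta_j$, a table $j\in J$ contributes at most

$$\frac1t\Big[CL^3+CL^2\sqrt N\ln^2(2+N)-\frac{\bar g_jN}8\Big].$$

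We have $\ln^2(2+N)\le CN^{1/4}$ for $N\ge1$. So the last two terms have a positive sum only if $N\le(CL^2/\bar g_j)^4$, and then $\ln(2+N)\le C\ln(2L/\bar g_j)$. Substituting this and maximising over $\sqrt N$ bounds the contribution by $CL^4\ln^4(2L/\bar g_j)/(\bar g_jt)$. The terms $1/t$ and $L^3/t$ are absorbed because margins are at most $1$. Summing over $t$ proves part (a). □

**PROOF OF COROLLARY 1.** Run RING for $M$ steps. Then restart it with every table treated as free, and with $P$ replaced by the set of marginals of distributions over all $M$ joint actions. The action is drawn directly from such a distribution. As in Theorem 2, a step takes time polynomial in $M$, $\sum_jK_j$ and $\ln t$, and now $M\le t$.

When $S=\emptyset$, the proof of Theorem 3 uses the structure of the graph only to draw $X^\circ$ with the marginals $p$. It therefore applies to the second phase. Adding the bounds for the two phases gives the result. □

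**PROOF OF THEOREM 4.** (a) We adapt the correlated construction of [14]. At each step, draw independent bits $Y_0$ and $Y_1$ with means $1/2$ and $1/2+\nu$. A table pays $Y_0$ if all its variables are $0$, pays $Y_1$ if all take their largest values, and pays $0$ otherwise. The indicators of the least and greatest assignments are supermodular, so all tables are supermodular. The two instances have $\nu=-\Delta/m$ and $\nu=\Delta/m$. Denote their regrets by $R_-$ and $R_+$.

By connectivity, every joint action other than the two extreme ones makes some table pay $0$, and so has gap at least $1/2$. The worse of the two extreme actions has gap $\Delta$.

Let $N$ count the steps at which the all-zero action is not played, so that $R_-\ge\Delta\,\mathbb E_-N$. Only these steps can reveal $Y_1$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history satisfies

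$$\mathrm{KL}\le\frac{4\nu^2}{1/4-\nu^2}\,\mathbb E_-N\le\frac{22\Delta^2}{m^2}\,\mathbb E_-N.$$

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $\mathbb P_-(E)+\mathbb P_+(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. With $E=\{N\ge T/2\}$, it gives

$$R_-+R_+\ge\frac{T\Delta}4\exp\Big(-\frac{22\Delta^2}{m^2}\,\mathbb E_-N\Big).$$

For the first claim, substitute $\mathbb E_-N\le R_-/\Delta$ and take logarithms. For the second, substitute $\mathbb E_-N\le T$ and $\Delta=m/(4\sqrt T)$. If each table instead has its own independent bits, the bound on $\mathrm{KL}$ is multiplied by $m$, which gives the remark after the theorem.

(b) In the first case, put every table in $S$ and apply Theorem 3(b). Repeating an argument preserves supermodularity, and $L$ is bounded in terms of $\Gamma$ alone.

In the second case, let $Q$ be a common denominator of the entries of $\Gamma$, so that every suboptimal action has gap at least $1/Q$. Given a DCOP over $\Gamma$, simulate the supposed algorithm with noiseless utilities. Choose $T=\mathrm{poly}(m)$ large enough that $R(T)\le T/(2Q)$. By Markov's inequality, an optimal action is played with probability at least $1/2$. Returning the best action played then solves the NP-hard problem of Theorem 1 in randomised polynomial time, which implies NP = RP. □
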